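\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}

\begin{document}
\begin{frontmatter}
\title{Stable impulse pairs in the weakly dissipative cubic fractional Ginzburg-Landau equation of order close to two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether long-range coupling can sustain localized impulses in the complex fractional Ginzburg-Landau (CFGL) equation on the line, when the rest state is stable and the nonlinearity is purely cubic. For every order $\alpha<2$ close enough to $2$, we find an open set of coefficients, near the nonlinear Schr\"odinger limit, for which it can. An open set of initial data then evolves for all time as a pair of chirped impulses with almost constant amplitudes and separation. The two impulses feed each other through their algebraic tails. This trapping region contains an exact breather. No quintic term, forcing or second field is used.
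\end{abstract}
\end{frontmatter}

\section{Introduction}

A localized oscillation can carry information through a medium only if both the oscillation and the surrounding rest state withstand perturbations. Mvogo \emph{et al.} \cite{Mvogo} reduced a Hindmarsh-Rose network with power-law coupling to the cubic complex fractional Ginzburg-Landau (CFGL) equation. Starting from a chirped impulse of the classical equation, they observed a stable shape in short simulations, and they noted that the fractional order acts mainly on the tails. It is natural to ask whether these tails can keep an impulse alive for all time.

The classical theory suggests that they cannot. The explicit impulses of the cubic equation \cite{Hocking,Pereira} are unstable, either themselves or through their background \cite{Akhmediev}. Stable impulses have been obtained by adding, for example, a quintic term \cite{Thual,Kapitula}, a parametric drive \cite{Barashenkov} or a second field \cite{Winful,Doelman}. The stable fractional impulses computed by Qiu \emph{et al.} \cite{Qiu} also use a quintic term. In the conservative fractional equation, Decker \emph{et al.} \cite{Decker} recently found stable pairs numerically, for orders larger than two. We know of no earlier stable localized state for a purely cubic, unforced Ginzburg-Landau equation on the line, fractional or not.

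We construct such a state in this paper, for orders slightly below two and for coefficients near the Schr\"odinger limit. Stability here means an open trapping region of two-impulse profiles. To leading order, the amplitude of an isolated impulse obeys $\dot\eta=\eta(b\eta^2-c_*\gamma)$, where $c_*\gamma>0$ measures the damping. This equation has no stable positive equilibrium. However, the algebraic tail of a neighbor has a strength that does not depend on the neighbor's amplitude, so it acts as a drive. Its competition with the exponential tail fixes the distance. The relative phase swings like a pendulum and spends most of its time where the drive gives a gain.

Several ingredients are classical. The pendulum goes back to Karpman and Solov'ev \cite{Karpman}, and binding by chirped tails to Malomed \cite{Malomed}. Turaev and Zelik \cite{Turaev} used interacting impulses with an additional neutral mode to produce chaos in a quintic equation. The rigorous theory of weak interaction \cite{Zelik} needs a spectral gap, and its constants diverge as the damping tends to zero \cite[Section 2]{Rossides}. Here the damping is as small as the interaction, so we replace the gap by local decay.

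Section~\ref{s2} gives the model and the theorem. Section~\ref{s3} treats the linearization about one impulse, and Section~\ref{s4} derives the equations of motion of a pair. In Section~\ref{s5} we average these equations and complete the proof. Section~\ref{s6} concludes.

\section{The fractional Ginzburg-Landau model}\label{s2}

Let $D^\alpha=\partial^\alpha/\partial|x|^\alpha$ be the Riesz derivative, with symbol $-|\xi|^\alpha$. We consider
\begin{equation}\label{cfgl}
B_t=-\gamma B+PD^\alpha B-Q|B|^2B,\qquad x\in\mathbb R,\quad \gamma>0,\quad \re P>0 .
\end{equation}
An imaginary part of $\gamma$ can be removed by a phase rotation. Equations of this type were introduced in \cite{Weitzner}, and were related to long-range coupling in \cite{Tarasov}.

The Li\'enard network of \cite{Mvogo} has a coupling $c_0$ between potentials and a weak coupling $c_1$ between their rates. In \cite{Mvogo}, $c_0$ is absorbed into a wave-number dependent carrier frequency, which leaves a real $P$. With a fixed carrier frequency $\Omega_0$, the same formal reduction gives $P$ proportional to $c_1+ic_0/\Omega_0$. We study this weakly dissipative form, with $0<\re P\ll\im P$.

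For $\alpha>1$, Eq.~\eqref{cfgl} is a subcritical parabolic equation in $L^2$, and we use the following standard facts. Solutions exist as long as their $L^2$ norm is bounded. An $L^2$ bound on a unit time interval gives bounds in every $H^j$ at its end. On bounded families of solutions, the flow is weakly continuous. The rest state $B=0$ is asymptotically stable, since $\gamma>0$.

Write $s=\sech x$, $S=s^2$ and $T=\tanh x$. For small real $\mu>0$ and $\beta$, put
\begin{equation}\label{par}
p=1+i\mu,\qquad \nu=p(p+1),\qquad P=\frac{i}{p^2},\qquad Q=-P\nu-\beta,\qquad \Phi=s^{p}.
\end{equation}
The pair $(\mu,\beta)$ is a local coordinate system for $(\arg P,\arg Q)$, and rescaling $x$ and $B$ changes $|P|$ and $|Q|$ freely. An open set of $(\mu,\beta,\gamma)$ therefore gives an open set of $(P,Q,\gamma)$. Since $\Phi''=p^2\Phi-\nu S\Phi$, the impulses $e^{i\eta^2t}\eta\Phi(\eta x)$, $\eta>0$, solve \eqref{cfgl} when $\alpha=2$ and $\beta=\gamma=0$ \cite{Akhmediev}.

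\begin{theorem}\label{main}
Fix a sufficiently small $\mu_0>0$. For every sufficiently small $\eps=2-\alpha>0$, there are a length $L\sim\log(1/\eps)$ and a nonempty open set of $(\mu,\beta,\gamma)$, with $\gamma>0$, which tends to $(\mu_0,0,0)$ as $\eps\to0$. For each of these coefficients there is a nonempty open set $\mathcal U\subset L^2(\mathbb R)$ with the following properties.
\begin{enumerate}
\item[(i)] Every solution of \eqref{cfgl}--\eqref{par} that starts in $\mathcal U$ is global and remains in $\mathcal U$. It has the form
\begin{equation}\label{dec}
B(x,t)=\sum_{j=1}^2e^{i\psi_j(t)}\eta_j(t)\,\Phi\big(\eta_j(t)(x-x_j(t))\big)+h(x,t),
\end{equation}
where $|\eta_1-1|+|\eta_2-1|+|x_2-x_1-L|+\|h\|_2$ is at most $\eps^{1/6}$ for all $t\ge0$, and at most $\eps^{2/5}$ for $t\ge\eps^{-2}$.
\item[(ii)] One of these solutions satisfies $B(x,t+t_*)=e^{i\omega_*}B(x-x_*,t)$, with real $\omega_*,x_*$ and $t_*\asymp(L^3/\eps)^{1/2}$. In each period, $\psi_2-\psi_1$ makes one oscillation about $\pi$.
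\end{enumerate}
\end{theorem}

\section{Linearization about one impulse}\label{s3}

We use the real scalar product $\langle u,v\rangle=\re\int\bar uv$. For $\alpha=2$ and $\beta=\gamma=0$, the linearization about $e^{it}\Phi$ in the rotating frame is
\[
\cL h=Ph''-ih+Vh,\qquad Vh=P\nu(2Sh+\Phi^2\bar h).
\]
Let $G_1=i$, $G_2=1+x\partial_x$ and $G_3=\partial_x$. Direct differentiation gives
\begin{equation}\label{modes}
\begin{gathered}
\cL G_1\Phi=\cL G_3\Phi=0,\qquad \cL G_2\Phi=2G_1\Phi,\\
\cL(x\Phi')=2P\Phi'',\qquad \cL(ix\Phi)=2iP\Phi'.
\end{gathered}
\end{equation}

\subsection{Neutral modes and coupling constants}

At $\mu=0$, $\cL$ is the linearized cubic Schr\"odinger operator. Zero is then an isolated eigenvalue, with generalized eigenspace spanned by $is$, $G_2s$, $s'$ and $ixs$ \cite{Weinstein}. Let $\Pi_\mu$ be the Riesz projection for a fixed small disc $|\sigma|<\sigma_0$. It depends smoothly on $\mu$, in $L^2$ and also with the weights $e^{\pm|x|/2}$.

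The even part of its range is spanned by $G_1\Phi$ and $G_2\Phi$. The odd part is spanned by $\Phi'$ and $e_\mu=\Pi_\mu(ix\Phi)$. At $\mu=0$, the coordinate of $\Pi_0h$ along $e_0$ is $-\int s'\im h$. Since $2iP=-2+4i\mu+O(\mu^2)$ and $\int s'^2=2/3$, Eq.~\eqref{modes} yields
\[
\cL e_\mu=(-2+O(\mu))\Phi'+\big(-\tfrac83\mu+O(\mu^2)\big)e_\mu .
\]
For small $\mu>0$, the disc thus contains one negative eigenvalue and a triple eigenvalue at zero. Write the Riesz projection at zero as $\Pi h=\sum_a\ell_a(h)G_a\Phi$, where $\ell_a=\langle\Psi_a,\cdot\rangle$. Then $\ell_1\cL=2\ell_2$ and $\ell_2\cL=\ell_3\cL=0$. The functions $\Psi_1,\Psi_2$ are even and $\Psi_3$ is odd. By their differential equations, they and all their derivatives are $O(e^{-(1-\vartheta)|x|})$ for every $\vartheta>0$. From $\ell_3(\cL e_\mu)=0$ we get
\begin{equation}\label{l3}
\mu\,\ell_3(h)\to\tfrac34\textstyle\int s'\im h\qquad(\mu\to0).
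\end{equation}

Put $I=\int\Phi$. The responses to an algebraic and to an exponential tail are the complex numbers $K_a$ and $A_a$ defined, for all $z\in\mathbb C$, by
\begin{gather*}
\re(K_az)=\ell_a(PIz)\quad(a=1,2),\qquad \re(K_3z)=\ell_3(PIzx),\\
\re(A_az)=\ell_a\big(V(2^pe^{px}z)\big).
\end{gather*}

\begin{lemma}\label{const}
Let $n_0=\frac{7\pi^2}{18}-\frac{10}3=0.504\ldots$. As $\mu\to0$,
\begin{gather*}
\im K_2\to\pi^2,\qquad A_2\to8i,\qquad \mu K_3\to-\tfrac34\pi^2,\qquad \mu A_3\to-6,\\
\re K_2=3\pi^2\mu+O(\mu^2),\qquad \im K_1=n_0\pi^2\mu+O(\mu^2).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\mathcal D=\partial_x^2-2T\partial_x=S^{-1}\partial_xS\partial_x$ and $u_0=1-xT$, so that $(\mathcal D+4S)u_0=2$. We have $\cL(\Phi w)=P\Phi\,(w''-2pTw'+2\nu S\re w)$. For real $u,v$ this gives, up to $O(\mu^2)$,
\begin{align*}
\cL(\Phi u)&=\Phi\,[2\mu(u''-Tu'+Su)+i(\mathcal D+4S)u],\\
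\cL(i\Phi v)&=\Phi\,[-\mathcal Dv+2i\mu(v''-Tv')].
\end{align*}
Complex conjugation changes $\cL$ at $\mu$ into $-\cL$ at $-\mu$. Hence, up to $O(\mu^2)$,
\[
\ell_2(\Phi(u+iv))=\int S(u+\mu\chi_2v),\qquad
\ell_1(\Phi(u+iv))=\int S(u_0v+\mu\chi_1u),
\]
where the $\chi_a$ are even and $s\chi_a\in L^2$. At $\mu=0$ we have $PI=i\pi$ and $V(2e^xz)=4Se^x(3i\re z-\im z)$. Together with \eqref{l3} and $\int s^3e^x=2$, this gives the four limits.

At order $\mu$, the identity $\ell_2\cL(\Phi u)=0$ reads $(\mathcal D+4S)\chi_2=-4T^2$. Its only admissible even solution is $\chi_2=1-2u_0$, so $S\chi_2=-(xS)'$. The identity $\ell_1\cL(i\Phi v)=2\ell_2(i\Phi v)$ reads
\[
-(S\chi_1')'+2\big(S(u_0'-Tu_0)\big)'=-2(xS)'.
\]
Hence $\chi_1=2x^2-4xT+c$. The condition $\ell_1(G_2\Phi)=0$ becomes $\int Su_0(\chi_1-xT)=0$. Since
\[
\int Su_0=1,\qquad \int Su_0x^2=-\frac{\pi^2}{12},\qquad \int Su_0\,xT=\frac13-\frac{\pi^2}{18},
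\]
we obtain $c=5/3-\pi^2/9$.

Finally, let $\lambda=\log\cosh x$ and $\lambda_0=\pi^{-1}\int s\lambda$. To first order,
$PI/\Phi=\pi\cosh x\,[i+\mu(2+\lambda_0-\lambda)]$. We use $\int s=\int sxT=\pi$, $\int sx^2=\pi^3/4$ and $su_0=(xs)'$. Up to $O(\mu^2)$,
\begin{align*}
\re K_2&=\pi\mu\Big(2\pi+\int s\chi_2\Big)=3\pi^2\mu,\\
\im K_1&=\ell_1(-iPI)=\pi\mu\int s(\chi_1+u_0\lambda)=\pi^2\mu\Big(\frac{\pi^2}2-4+c-1\Big).\qedhere
\end{align*}
\end{proof}

\subsection{The remaining spectrum}

Complexify $\cL^*\varphi=\sigma\varphi$ in the variables $\mathbf h=(h,\tilde h)=(P\bar\varphi,\bar P\varphi)$. It becomes
\begin{equation}\label{eig}
\mathbf h''-\begin{pmatrix}\kappa^2&0\\0&\tilde\kappa^2\end{pmatrix}\mathbf h+\mathbf V_\mu\mathbf h=0,\qquad
\mathbf V_\mu=\begin{pmatrix}2\nu S&\bar\nu\bar\Phi^2\\ \nu\Phi^2&2\bar\nu S\end{pmatrix},
\end{equation}
with $\kappa^2=(\sigma+i)/P$ and $\tilde\kappa^2=(\sigma-i)/\bar P$. For $\re\sigma\ge0$, we choose the roots so that $\kappa$ and the conjugate of $\tilde\kappa$ lie in the closed sector
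\begin{equation}\label{sector}
-\pi/2+\arctan\mu\le\arg\le\arctan\mu .
\end{equation}
The essential spectrum meets $\re\sigma\ge0$ only at $\pm i$. The next lemma is an edge bifurcation calculation of the kind developed in \cite{Kapitula}.

\begin{lemma}\label{spec}
For small $\mu>0$, Eq.~\eqref{eig} has no nonzero bounded solution with $\re\sigma\ge0$ and $\sigma\ne0$. This includes $\sigma=\pm i$.
\end{lemma}

\begin{proof}
The disc $|\sigma|<\sigma_0$ was treated above. Suppose that such solutions exist along a sequence $\mu\to0$, with $|\sigma|\ge\sigma_0$. Take them even or odd, with $\|\mathbf h\|_\infty=1$. The kernel $e^{-\kappa|x|}/2\kappa$ gives $1\le C/\min(|\kappa|,|\tilde\kappa|)$, so $\sigma$ stays bounded. Boundedness of $\mathbf h$ also gives
\begin{equation}\label{out}
h'(x)+\kappa h(x)=\int_x^\infty e^{-\kappa(y-x)}(\mathbf V_\mu\mathbf h)_1(y)\,dy=O(e^{-2x})\qquad(x\ge0),
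\end{equation}
and likewise for $\tilde h$. Thus $|\mathbf h(x)|\le|\mathbf h(x_0)|+Ce^{-2x_0}$ for $x\ge x_0\ge0$. A subsequence therefore converges locally to a nonzero bounded solution of \eqref{eig} and \eqref{out} with $\mu=0$, $\kappa^2=1-i\sigma$ and $\tilde\kappa^2=1+i\sigma$.

By \eqref{out}, such a solution on $x\ge0$ is determined by its value at one large $x_0$. Two such solutions are known explicitly \cite{Kaup}, as substitution confirms:
\[
e^{-\kappa x}\big((\kappa+T)^2,-S\big),\qquad e^{-\tilde\kappa x}\big(-S,(\tilde\kappa+T)^2\big).
\]
Their values at $0$ have determinant $\sigma^2\ne0$. So they form a basis, and the limit is not odd. Their derivatives at $0$ are $\kappa(\tilde\kappa^2,1)$ and $\tilde\kappa(1,\kappa^2)$, with determinant $\kappa\tilde\kappa\sigma^2$. By conjugation symmetry and after normalization, we may therefore assume that $\kappa\to0$ and $\mathbf h\to\mathbf h_0=(T^2,-S)$.

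Multiply \eqref{eig} by $\mathbf h_0$ and integrate:
\[
\kappa^2\int T^2h=(\tilde\kappa^2-2)\int S\tilde h+\int\mathbf h_0\cdot(\mathbf V_\mu-\mathbf V_0)\mathbf h ,
\]
where the left side is zero if $\kappa=0$. Otherwise $\kappa\int_0^\infty h=h(0)+\int_0^\infty(h'+\kappa h)\to1$ by \eqref{out}. In both cases the left side is $(2+o(1))\kappa$. Since $\tilde\kappa^2=2\bar p^2+O(\kappa^2)$, we find
\[
(2+o(1))\kappa=i\mu\Big(\int(4S^2+6ST^4-6S^3)+o(1)\Big)=i\mu\big(\tfrac43+o(1)\big).
\]
Hence $\kappa\neq0$ and $\arg\kappa\to\pi/2$, which contradicts \eqref{sector}.
\end{proof}

\subsection{A Lyapunov form without a spectral gap}

From now on, $\mu_0$ is fixed and constants may depend on it. With the unitary Fourier transform, set
\[
[h]^2=\int\min(\xi^2,|\xi|^{3/2})|\hat h|^2,\quad
\|h\|_{\rm loc}=\|\langle x\rangle^{-2}h\|_2,\quad
\|h\|_X^2=[h]^2+\|h\|_{\rm loc}^2 .
\]
For $3/2\le\alpha\le2$ we have $[h]^2\le-\langle h,D^\alpha h\rangle$. The Cauchy-Schwarz inequality gives $|h(x)-h(y)|^2\le C[h]^2(|x-y|+|x-y|^{1/2})$ and
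\begin{equation}\label{emb}
|h(x)|\le C\langle x\rangle^{1/2}\|h\|_X,\qquad
\|h\|_\infty^2\le C\big(\vartheta\|h\|_2^2+\vartheta^{-1}[h]^2\big)\quad(0<\vartheta\le1).
\end{equation}

\begin{lemma}\label{lyap}
Let $\theta=\re P(\mu_0)/10$. There are $t_0>0$ and finitely many continuous paths $\varphi_i(t)$, $0\le t\le t_0$, in the Schwartz space, such that the form
$q(u,v)=2\sum_i\int_0^{t_0}\langle\varphi_i,u\rangle\langle\varphi_i,v\rangle\,dt$ satisfies
\[
\langle h,Vh\rangle+q(h,\cL h)\le4\theta[h]^2-\theta\|h\|_X^2
\]
whenever $\mu$ is near $\mu_0$, $h\in H^2$ and $\Pi h=0$.
\end{lemma}

\begin{proof}
Let $\mu=\mu_0$ and $\mathcal Y=L^1(\langle x\rangle^{1/2}dx)$. We first show that
\begin{equation}\label{decay}
\|e^{t\cL^*}\varphi\|_{\mathcal Y}\to0\quad(t\to\infty)\qquad\text{for }\varphi\in(1-\Pi^*)C_c^\infty .
\end{equation}
Put $u_\sigma=(\sigma-\cL^*)^{-1}(\cL^*+1)\varphi$. By Lemma~\ref{spec}, the Fredholm alternative and $\Pi^*\varphi=0$, this is analytic with values in $H^2$ near every $\sigma\ne\pm i$ with $\re\sigma\ge0$. It satisfies \eqref{out} with an additional source $O(e^{-|x|/2})$, and likewise for $x\le0$.

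As $\sigma\to\pm i$ in this half-plane, $\|u_\sigma\|_\infty$ stays bounded. Otherwise $u_\sigma/\|u_\sigma\|_\infty$ would converge, as above, to a solution excluded by Lemma~\ref{spec}. Then \eqref{sector} and \eqref{out} give $|u_\sigma(x)|\le C\exp(-c|\sigma\mp i|^{1/2}|x|)$, so that $\|u_\sigma\|_{\mathcal Y}\le C|\sigma\mp i|^{-3/4}$. Away from $\pm i$, the same exponential bound makes $u_\sigma$ continuous in $\mathcal Y$. For large $\sigma$, a Neumann series in $\mathcal Y$ gives $\|u_\sigma\|_{\mathcal Y}\le C/|\sigma|$. We may therefore move the Laplace inversion contour to the imaginary axis:
\[
e^{t\cL^*}\varphi=e^{-t}\varphi+\frac1{2\pi}\int_{\mathbb R}e^{i\omega t}\frac{u_{i\omega}}{1+i\omega}\,d\omega .
\]
The integral converges absolutely in $\mathcal Y$, and the Riemann-Lebesgue lemma proves \eqref{decay}.

We have $\langle h,Vh\rangle\le C_0\|h\|_{\rm loc}^2$. By the H\"older bound and \eqref{emb}, finitely many bump functions $\phi_i$ on a fine grid satisfy
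\[
(C_0+1)\|h\|_{\rm loc}^2\le\theta\|h\|_X^2+\textstyle\sum_i\langle\phi_i,h\rangle^2 .
\]
Take $\varphi_i(t)=e^{t\cL^*}(1-\Pi^*)\phi_i$. If $\Pi h=0$, then
\[
q(h,\cL h)=\textstyle\sum_i\big(\langle\varphi_i(t_0),h\rangle^2-\langle\phi_i,h\rangle^2\big).
\]
By \eqref{emb} and \eqref{decay}, the positive terms add up to at most $\theta\|h\|_X^2$ when $t_0$ is large. Hence $\langle h,Vh\rangle+q(h,\cL h)\le2\theta\|h\|_X^2-\|h\|_{\rm loc}^2$. If we keep $q$ and change $\mu$ slightly, the changes in $V$, $\cL$ and $\Pi$ cost at most another $\theta\|h\|_X^2$. Since $4\theta\le1$, the lemma follows.
\end{proof}

\section{Equations of motion}\label{s4}

Let $\eps\to0$, $\mu\to\mu_0$ and $|\beta|+\gamma=O(\eps)$. We put
\begin{equation}\label{zeta}
\delta=\eps L^{-3},\qquad \zeta=Le^{-pL}/\delta,
\end{equation}
and we take $L\to\infty$ in such a way that $\zeta$ stays in a compact subset of $\mathbb C\setminus\{0\}$. Then $L\sim\log(1/\eps)$. The symbol $O_*(A)$ denotes a quantity that is $O(\eps^{-\vartheta}A)$ for every $\vartheta>0$. In particular, it absorbs powers of $L$.

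Write $\Gamma_jv=e^{i\psi_j}\eta_jv(\eta_j(x-x_j))$, $U_j=\Gamma_j\Phi$, $U=U_1+U_2$ and $h_j=\Gamma_j^{-1}h$. We fix the decomposition \eqref{dec} by the six conditions $\ell_a(h_j)=0$, and we work in the region
\begin{equation}\label{region}
|\eta_j-1|<L^{-1},\qquad |x_2-x_1-L|<1,\qquad \|h\|_2^2<4\eps^{3/4}.
\end{equation}
There the Jacobian of these conditions with respect to $(\psi_j,\log\eta_j,-x_j)$ is close to minus the identity. The decomposition is thus locally unique and smooth in $B$. Set
\begin{gather*}
(m_j^1,m_j^2,m_j^3)=(\dot\psi_j-\eta_j^2,\ \dot\eta_j/\eta_j,\ -\eta_j\dot x_j),\\
N^2=\sum_j\|h_j\|_X^2,\qquad 2\mathcal V=\|h\|_2^2+\sum_jq(h_j,h_j),
\end{gather*}
so that $\|h\|_2^2\le2\mathcal V\le C\|h\|_2^2$. With $V_jv=P\nu(2|U_j|^2v+U_j^2\bar v)$, Eq.~\eqref{cfgl} becomes
\begin{equation}\label{heq}
h_t=PD^\alpha h-\gamma h+V_1h+V_2h+F-\sum_{j,a}m_j^a\Gamma_jG_a\Phi+R,
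\end{equation}
where
\begin{align*}
F&=P(D^\alpha-\partial_x^2)U-\gamma U+\beta|U|^2U+V_1U_2+V_2U_1,\\
|R|&\le C\big((\eps|U|^2+|U_1U_2|)|h|+|U||h|^2+|h|^3\big).
\end{align*}

\begin{lemma}\label{mod}
In the region \eqref{region}, for $t>0$,
\begin{gather}
m_j^a=\ell_a(\Gamma_j^{-1}F)+O_*(\eps^2)+O(N^2),\label{m}\\
\dot{\mathcal V}\le-c\gamma\mathcal V-cN^2+C\eps^2.\label{V}
\end{gather}
\end{lemma}

\begin{proof}
Let $\varphi$ range over a bounded set of Schwartz functions. Then $(\xi^2-|\xi|^\alpha)\hat\varphi$ is $O(\eps)$ in $H^2$, so that
\begin{equation}\label{frac}
|\langle\varphi,(D^\alpha-\partial_x^2)v\rangle|\le C\eps\|v\|_{\rm loc}.
\end{equation}
Also $|U_1U_2|\le Ce^{-L}\le C\eps L^{-4}$. It follows that $\langle\varphi,\Gamma_j^{-1}F\rangle=O(\eps)$ and $\langle h,F\rangle=O(\eps N)$. Moreover,
\[
\partial_th_j=\Gamma_j^{-1}h_t-i\eta_j^2h_j-\textstyle\sum_am_j^aG_ah_j .
\]
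Put $N_0=\min(N,\|h\|_2)$. From \eqref{emb}, \eqref{heq} and \eqref{frac},
\begin{equation}\label{test}
\begin{split}
\frac d{dt}\langle\varphi,h_j\rangle={}&\eta_j^2\langle\varphi,\cL h_j\rangle+\Big\langle\varphi,\Gamma_j^{-1}F-\sum_am_j^aG_a\Phi\Big\rangle\\
&+O\big(e_\varphi(N+|m|)+|m|N_0+N^2\big).
\end{split}
\end{equation}
Here $e_\varphi=o(1)$ collects $\eps$ and the overlap of $\varphi$ with the other impulse. For $\varphi=\Psi_a$ it is $O_*(\eps)$. The cubic term was bounded by $\int|\varphi||h_j|^3\le CN^2\|h\|_2$.

For $\varphi=\Psi_a$, the left side of \eqref{test} and the first term on its right vanish. This gives first $|m|\le C(\eps+N^2)$, and then \eqref{m}.

Next take the scalar product of \eqref{heq} with $h$, and apply \eqref{test} to the $\varphi_i(t)$, for which $|\langle\varphi_i,h_j\rangle|\le CN_0$. Since $\eta_j\to1$ and $|m|N_0\le C\eps N+o(N^2)$, we obtain
\[
\begin{split}
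\dot{\mathcal V}\le{}&\sum_j\Big(-\tfrac12\re P\,[h_j]^2+\langle h_j,Vh_j\rangle+q(h_j,\cL h_j)\Big)\\
&-\gamma\|h\|_2^2+C\eps N+o(N^2)+C\|h\|_4^4 .
\end{split}
\]
By Lemma~\ref{lyap}, the sum is at most $-\theta N^2$. Taking $\vartheta=\eps^{1/2}$ in \eqref{emb} gives $\|h\|_4^4\le C(\eps^2+\eps^{1/4}N^2)$. This proves \eqref{V}.
\end{proof}

We now evaluate \eqref{m} in the variables
\begin{gather*}
\eta=\sqrt{\eta_1\eta_2},\qquad \Delta=\log(\eta_2/\eta_1),\qquad \psi=\psi_2-\psi_1,\\
y=\log(x_2-x_1),\qquad \rho=\eta e^y,\qquad d\tau=\eta^2dt .
\end{gather*}
Let $\mathcal K$ be the Fourier multiplier $\xi^2\log|\xi|$. Away from the origin its kernel is $|x|^{-3}$. As operators from $H^3$ to $L^2$,
\[
\Gamma_1^{-1}(D^\alpha-\partial_x^2)\Gamma_1=\eps\eta_1^2(\mathcal K-\log\eta_1\,\partial_x^2)+O(\eps^2).
\]
Consider first the terms of $F$ that involve only $U_1$. They contribute to $m_1^1$ a function of $\eta_1$ which is $O(\eps)$ in $C^1$. They contribute nothing to $m_1^3$, by parity. Since $\ell_2(P\Phi'')=0$ by \eqref{modes}, they contribute $b\eta_1^2-c_*\gamma+O(\eps^2)$ to $m_1^2$, where
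\begin{equation}\label{b}
b=\eps\,\ell_2(P\mathcal K\Phi)+\beta\,\ell_2(S\Phi),\qquad c_*=\ell_2(\Phi).
\end{equation}
For small $\mu_0$, the numbers $\ell_2(S\Phi)$ and $c_*$ are close to $4/3$ and $2$.

The other terms contribute $O_*(\eps^2)$, except for $\eps P\mathcal K+V$ acting on $\Gamma_1^{-1}U_2$. This contributes $\eta^2\re(Z_a(\Delta,\rho)e^{i\psi})$ to $m_1^a$, where
\[
\re(Z_az)=\ell_a\Big((\eps P\mathcal K+V)\big[z\,\Phi(e^\Delta x-e^{\Delta/2}\rho)\big]\Big),\qquad z\in\mathbb C .
\]
The second impulse is centered at $x_0=e^{-\Delta/2}\rho$. In the $\mathcal K$ term, localize the two exponentially decaying factors and expand the kernel: $(x_0+x'-x)^{-3}=x_0^{-3}+3(x-x')x_0^{-4}+\cdots$. In the $V$ term, use $\Phi(x)=2^pe^{px}(1+O(e^x))$. By parity,
\begin{equation}\label{Z}
\begin{split}
Z_a&=\eps K_ae^{\Delta/2}\rho^{-3}+A_a(\Delta)\exp(-pe^{\Delta/2}\rho)+O(\eps L^{-5})\quad(a=1,2),\\
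Z_3&=3\eps K_3e^{\Delta}\rho^{-4}+A_3(\Delta)\exp(-pe^{\Delta/2}\rho)+O(\eps L^{-5}).
\end{split}
\end{equation}
Here $A_a(\Delta)$ is smooth and $A_a(0)=A_a$. The same expansions show that each derivative of the remainders in $(\Delta,\rho)$ is also $O(\eps L^{-5})$. By reflection, the formulas for $m_2^a$ follow on replacing $(\Delta,\psi)$ by $(-\Delta,-\psi)$, with a change of sign when $a=3$.

Define real functions of $\rho$, evaluated at $\Delta=0$, by
\[
g+ik=Z_2,\qquad n=\im Z_1,\qquad r=2\re\partial_\Delta Z_2,\qquad f=2\rho^{-1}\re Z_3,
\]
and put $\hat\gamma=c_*\gamma/\eta^2=c_*\gamma e^{2y}/\rho^2$. For $\Delta=O(\delta^{1/2})$, sums and differences of \eqref{m} give the equations of motion
\begin{equation}\label{motion}
\left\{\begin{aligned}
\Delta_\tau&=2k\sin\psi+(2b-r\cos\psi)\Delta+O_*(\eps^2+N^2),\\
\psi_\tau&=2\Delta+2n\sin\psi+O_*(\eps^{3/2}+N^2),\\
\rho_\tau/\rho&=b-\hat\gamma+(g+f)\cos\psi+O_*(\eps^{3/2}+N^2),\\
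y_\tau&=f\cos\psi+O_*(\eps^{3/2}+N^2).
\end{aligned}\right.
\end{equation}
By Lemma~\ref{const} and \eqref{Z}, $k$ is positive and of order $\delta$. Let $w=pA_2\zeta$, and let $\simeq$ denote equality up to $o(1)$ as $\eps\to0$. At $\rho=L$, Eq.~\eqref{Z} gives
\begin{equation}\label{lim}
\begin{gathered}
\frac{g+ik}\delta\simeq K_2,\qquad \frac{L(g+ik)'}\delta\simeq-3K_2-w,\qquad \frac{Lk''}\delta\simeq\im(pw),\\
\frac n\delta\simeq\im K_1,\qquad \frac{n'}\delta\simeq0,\qquad \frac r\delta\simeq\re(K_2-w),\qquad \frac{r'}\delta\simeq\re(pw),\\
\frac{L^2f}{2\delta}\simeq\re(3K_3+A_3\zeta),\qquad \frac{L^2f'}{2\delta}\simeq-\re(pA_3\zeta).
\end{gathered}
\end{equation}

\section{The averaged system and the stable pair}\label{s5}

\subsection{Averaging over the phase oscillation}

Put $u=\Delta/\sqrt{2k}$ and $E=u^2+\cos\psi$. After a change of time by the factor $\sqrt{2k}$, the leading part of \eqref{motion} is the pendulum $\dot u=\sin\psi$, $\dot\psi=2u$. For $|E|<1$, its orbits surround $(u,\psi)=(0,\pi)$, with a period $\mathcal T(E)$. Denote time averages over an orbit by a bar, and set
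\[
M=\overline{\cos\psi},\qquad \Sigma=\overline{\sin^2\psi},\qquad W=\overline{(\cos\psi-M)^2},\qquad \Theta=\frac{E-M}\Sigma .
\]
Averaging the derivative of $u\sin\psi$ gives $\overline{u^2\cos\psi}=-\Sigma/2$. We also have $\mathcal T(E-M)=\frac12\oint u\,d\psi$ and $\mathcal T\Sigma=-\oint u\cos\psi\,d\psi$. Differentiation in $E$ yields
\begin{equation}\label{pend}
\big(\mathcal T\cdot(E-M)\big)'=\mathcal T/2,\qquad (\mathcal T\Sigma)'=-\mathcal TM .
\end{equation}

On the separatrix $E=1$, we have $u^2=2S$ and $\sin^2\psi=4ST^2$, with argument $\sqrt2\,t$. Therefore the integrals of $u^2$, $\sin^2\psi$ and $u^4$ over a period have finite limits as $E\uparrow1$, in the ratio $3:2:4$, while $\mathcal T\to\infty$. Thus $M\to1$ from below, $\Theta\to3/2$ and $W/\Sigma\to2$. We fix, independently of $\mu_0$, a value $E_0<1$ at which
\begin{equation}\label{E0}
M>0.9,\qquad M'>0,\qquad \Theta<2,\qquad W>\tfrac53\Sigma .
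\end{equation}

Let $\Lambda=\rho k'/k$. Up to its error terms, \eqref{motion} implies
\[
E_\tau=(E-\cos\psi)\big(4b-2r\cos\psi-\Lambda\rho_\tau/\rho\big)-2n\sin^2\psi .
\]
Let $\phi\in\mathbb R/\mathbb Z$ be the angle variable of the pendulum, with $\phi=0$ on the ray $\psi=\pi$, $u>0$. For $z=(\rho,E,y)$, with $E$ near $E_0$, we obtain
\begin{equation}\label{slow}
\begin{split}
z_\tau&=\mathbf Y(z,\phi)+O_*(\eps^{3/2}+\eps^{-1/2}N^2),\\
\phi_\tau&=\sqrt{2k}/\mathcal T+O_*(\eps+\eps^{-1/2}N^2),
\end{split}
\end{equation}
where $\mathbf Y$ is $O_*(\eps)$ in $C^2$. Its average over $\phi$ is
\begin{equation}\label{avg}
\begin{gathered}
\overline{\mathbf Y}=\big(\rho Y_1,\ Y_2-\Lambda(E-M)Y_1,\ fM\big),\qquad Y_1=b-\hat\gamma+(g+f)M,\\
Y_2=4b(E-M)+(r-2n)\Sigma+\Lambda(g+f)W .
\end{gathered}
\end{equation}

\begin{lemma}\label{sink}
If $\mu_0$ is small, then for every small $\eps$ one can choose $L,\mu,\beta,\gamma$ as in Section~\ref{s4}, with $\gamma\asymp\delta$ positive, so that $\overline{\mathbf Y}$ vanishes at $z_0=(L,E_0,\log L)$. The Jacobian $J$ at $z_0$ is $O(L\delta)$, and its eigenvalues have real parts at most $-c\delta L^{-2}$.
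\end{lemma}

\begin{proof}
Use \eqref{b} to choose $\beta=O(\eps)$ with $b=\pi^2\mu\delta$. By \eqref{lim}, the equations $\mu L^2f/2\delta=0$ and $Y_2/\delta=0$ at $z_0$ tend, as $\eps\to0$, to a real affine system for $w=w_1+iw_2$, with $\mu=\mu_0$:
\begin{gather*}
\mu\re\Big(3K_3+\frac{A_3w}{pA_2}\Big)=0,\\
\big(4\pi^2\mu\Theta+\re K_2-w_1-2\im K_1\big)\Sigma-\Big(3+\frac{w_2}{\im K_2}\Big)W\re K_2=0 .
\end{gather*}
By Lemma~\ref{const}, this system is nonsingular for small $\mu_0$. As $\mu_0\to0$, its solution satisfies
\begin{equation}\label{w}
w_2=-3\pi^2+o(1),\qquad w_1=\pi^2\mu_0\big(3-2n_0+4\Theta+o(1)\big).
\end{equation}

Let $\zeta$ range over a small closed disc around the corresponding value $w/(pA_2)\ne0$. Define the large number $L$ and the parameter $\mu$ by
\[
L^4e^{-L}=\eps|\zeta|,\qquad \mu=(2\pi j-\arg\zeta)/L,
\]
where $j$ is an integer nearest to $\mu_0\log(1/\eps)/2\pi$. Then \eqref{zeta} holds, and $\mu\to\mu_0$ uniformly. The two exact equations are continuous in $\zeta$ and converge uniformly to the affine system. By Brouwer degree they have a solution, which tends to the center of the disc. Finally, choose $c_*\gamma=b+gM$. This is positive and of order $\delta$, and it gives $Y_1=0$.

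It remains to examine $J$. In the next formulas, $o(1)$ refers to the limit $\eps\to0$ followed by $\mu_0\to0$. Eqs.~\eqref{lim} and \eqref{w} give $\Lambda=o(1)$, $\Lambda'=-3+o(1)$ and $\mu L^2f'/\delta=-9\pi^2/2+o(1)$. Up to $o(1)$, they also give
\begin{gather*}
g/b=3,\qquad \hat\gamma/b=1+3M,\qquad (r-2n)/b=-4\Theta,\\
Lg'/b=-12+2n_0-4\Theta,\qquad r'/b=6-2n_0+4\Theta .
\end{gather*}
Since $Y_2=0$, we can compute $\partial_EY_2=\mathcal T^{-1}\partial_E(\mathcal TY_2)$ from \eqref{pend}. Up to $o(1)$,
\begin{align*}
\partial_EY_2/b&=2+4\Theta M>0,\\
\partial_\rho Y_2/b&=(6-2n_0+4\Theta)\Sigma-9W<0,\\
\operatorname{tr}J/b&=(2\hat\gamma+Lg'M+\partial_EY_2)/b=4-(6-2n_0)M<0,
\end{align*}
where the signs follow from \eqref{E0}. Fix $\mu_0$ small enough for these signs, and $f'<0$, to hold for all small $\eps$.

Write the characteristic polynomial of $J$ as $\sigma^3+t_1\sigma^2+t_2\sigma+t_3$. The last row of $J$ is $(f'M,0,0)$, and we have $\partial_\rho Y_1=O(\delta/L)$, $\partial_yY_1=-2\hat\gamma$ and $\partial_yY_2=0$. Hence
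\begin{gather*}
t_1=-\operatorname{tr}J\asymp\delta,\qquad t_2=-LgM'\,\partial_\rho Y_2+O(\delta^2)\asymp L\delta^2,\\
t_3=-2L\hat\gamma Mf'\,\partial_EY_2\asymp\delta^3/L,
\end{gather*}
and all three are positive. One root is asymptotic to $-t_3/t_2$. The other two are complex, with real parts asymptotic to $-t_1/2$.
\end{proof}

\subsection{The trapping region}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Take the coefficients of Lemma~\ref{sink}. Changing $\mu$, $\beta$ and $\gamma$ by less than $\eps^2$ changes $\overline{\mathbf Y}$ by $O_*(\eps^2)$. This is absorbed by the errors below, and it provides the open set of coefficients.

Define a function $\Xi(z,\phi)$, periodic in $\phi$, by
\[
(\sqrt{2k}/\mathcal T)\,\partial_\phi\Xi=\mathbf Y-\overline{\mathbf Y},\qquad \Xi(z,0)=0 .
\]
It is $O_*(\eps^{1/2})$ in $C^1$. By \eqref{slow}, the variable $\hat z=z-\Xi$ satisfies
\[
\hat z_\tau=J(\hat z-z_0)+O_*\big(\eps|\hat z-z_0|^2+\eps^{3/2}+\eps^{-1/2}N^2\big).
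\]
Put $J/\delta$ in Schur triangular form and rescale the basis by powers of $L$. This produces a Euclidean norm $|\cdot|_L$, equivalent to the usual one up to powers of $L$, for which $(Jv,v)_L\le-c\delta L^{-2}|v|_L^2$. Let $\mathcal R=|\hat z-z_0|_L$. As long as $\mathcal R\le\eps^{1/5}$, we have almost everywhere
\[
\dot{\mathcal R}\le-\eps^{41/40}\mathcal R+\eps^{59/40}+\eps^{-21/40}N^2 .
\]
The dissipation in \eqref{V} absorbs the last term. Indeed, since $\gamma\asymp\eps L^{-3}$,
\begin{equation}\label{W}
\mathcal W=\mathcal R+\eps^{-11/20}\mathcal V\qquad\text{satisfies}\qquad
\dot{\mathcal W}\le-\eps^{41/40}\mathcal W+C\eps^{29/20}.
\end{equation}

Let $\mathcal U$ be the set of functions that have a decomposition \eqref{dec} in the region \eqref{region}, with $\ell_a(h_j)=0$, $E$ near $E_0$ and $\mathcal W<\eps^{1/5}$. It is nonempty, and it is open by the implicit function theorem. The bound $\mathcal W\le\eps^{1/5}$ implies
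\[
\|h\|_2^2\le2\eps^{3/4},\qquad |z-z_0|=O_*(\eps^{1/5}),\qquad \Delta=O(\delta^{1/2}).
\]
So it keeps the solution strictly inside the region where \eqref{W} was derived. By \eqref{W}, $\mathcal W$ cannot reach $\eps^{1/5}$. The solution is therefore bounded in $L^2$, exists globally and stays in $\mathcal U$. For $t\ge\eps^{-2}$, Eq.~\eqref{W} gives $\mathcal W\le C\eps^{17/40}$. Both estimates in (i) follow.
\end{proof}

\subsection{The breather}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $\mathcal C$ be the set of states $(z,h)$ with $\psi_1=x_1=\phi=0$, $\ell_a(h_j)=0$ and $\mathcal W\le\frac12\eps^{1/5}$. By \eqref{V}, a solution starting in $\mathcal C$ satisfies $\int_0^tN^2\le C(\eps^{3/4}+\eps^2t)$. By \eqref{slow}, the lifted angle $\phi$ then first reaches $1$ at a time $t_*\asymp\delta^{-1/2}$.

For $t\ge1$, $h$ is bounded in every $H^j$. Interpolation with $\|h\|_2\le2\eps^{3/8}$ gives $N^2\le C\eps^{2/3}$. By \eqref{motion}, $\psi_\tau>0$ whenever $\phi$ is an integer and $t\ge1$, so the crossing at $t_*$ is transversal. A translation and a phase rotation restore $x_1=\psi_1=0$. By \eqref{W}, this defines a return map from $\mathcal C$ into itself.

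Give $h$ the weak topology. The flow is weakly continuous. So are the parameters in \eqref{dec}, because they are the locally unique solution of six weakly continuous equations. By transversality, $t_*$ and the return map are continuous as well.

On $\mathcal C$, write $2\mathcal V=\|H_zh\|_2^2$, with a self-adjoint operator $H_z\ge1$. Let $O_z$ be the orthogonal projection onto $H_z\{h:\ell_a(h_j)=0\text{ for all }a,j\}$. Both operators are norm continuous in $z$. The set
\[
\mathcal C'=\big\{(z,v):\ |z-z_0|_L+\tfrac12\eps^{-11/20}\|v\|_2^2\le\tfrac12\eps^{1/5}\big\}
\]
is convex and weakly compact. The weakly continuous maps $(z,h)\mapsto(z,H_zh)$ and $(z,v)\mapsto(z,H_z^{-1}O_zv)$ show that $\mathcal C$ is a retract of $\mathcal C'$. By the Schauder-Tychonoff theorem, the return map has a fixed point. This is the required solution.
\end{proof}

\section{Conclusion}\label{s6}

We have shown that the purely cubic CFGL equation can be bistable. For orders slightly below two and suitable weakly dissipative coefficients, a stable rest state coexists with an open trapping region of impulse pairs, which contains a breather. The long-range coupling is what sustains the pair. In the balance $c_*\gamma=b+gM$, each impulse loses more than it gains by itself, and the algebraic tail of its neighbor supplies the difference $gM$.

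The result has limits. The proof gives no numerical value for the admissible range of $\alpha$, and the set of coefficients it produces is narrow. We have proved the stability of the region $\mathcal U$, but not the uniqueness or orbital stability of the breather inside it. The case of a real coefficient $P$, and in particular the parameter values simulated in \cite{Mvogo}, remains open.

\end{document}
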